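# The Minimax Regret of Offline Imitation Learning from Multiple Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees the trajectories and total rewards of $K$ baseline policies on $n$ contexts, and must compete with the best baseline in each context. Marinov, Agarwal and Trofin (2024) bound its regret when a finite policy class can reproduce the single best trajectory. We allow infinite classes, and ask only that some policy follow *some* logged trajectory, losing at most $\Delta$ in expected reward. For two actions, returns in $[0,1]$, horizon $H$ and VC dimension $d$, we prove that in the nontrivial range the minimax expected regret is

$$
\Delta+\Theta\!\left(\sqrt{\frac{\Delta\,d\Lambda}{n}}+\frac{d\Lambda}{n}\right),\qquad \Lambda=\min\left\{H,\ K,\ \log\frac{eK}{\Delta+d/n}\right\}.
$$

No logarithmic factor is hidden, and we obtain the corresponding rate for every finite action set. The optimal learner is a vote that remembers its earlier actions. We also determine the rate for Markov policies, which is worse even with two baselines.

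## 1 Introduction

A system that is expensive to run often comes with logs from several earlier policies, each good on different inputs. Marinov et al. (2024), motivated by inlining decisions in compilers, asked how to combine such policies offline when only the total reward of each trajectory is recorded. Their algorithm, BC-Max, clones the best logged trajectory of each context. If some member of a finite class $\Pi$ reproduces that trajectory on all but an $\epsilon$ fraction of contexts, their main theorem bounds the regret by

$$
O\!\left(\epsilon H+\frac{H^2\log(H|\Pi|/\delta)}{n}\right).\tag{1}
$$

The theory of cloning has since advanced. Foster et al. (2024) removed the explicit dependence on the horizon for finite classes. Li (2026) and Altabaa et al. (2026) obtained the optimal rate $d/n$ for classes of VC dimension $d$. These results concern one target trajectory per context.

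With several baselines, insisting on one target is a real restriction. Two baselines can earn almost the same reward along unrelated trajectories, and the identity of the winner can be unpredictable. Then $\epsilon$ is a constant although the class contains a nearly optimal policy. Marinov et al. point out this limitation and leave open how to use the other good trajectories.

This paper shows how to use them and determines the statistical cost of doing so. Its contributions are:

- An algorithm, BC-Vote, whose regret bound replaces $\epsilon$ by a smaller, reward-aware error with leading coefficient one. The bound covers infinite classes, stays bounded as $H\to\infty$, and implies a bound of the order (1) (Theorem 3.2).
- A lower bound that matches the expected regret, up to a universal constant in the estimation term, jointly in the sample size, dimension, approximation error, horizon, number of baselines and number of actions (Theorem 4.2).
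- Matching bounds for learners that must return a Markov policy (Theorems 3.7 and 4.2). With two baselines and no approximation error, such learners lose a factor $\log(n/d)$. In particular, no learner that returns a member of $\Pi$ is optimal.

## 2 Setting and Related Work

### 2.1 Problem setting

**Contextual MDP setting.** We use the model of Marinov et al. (2024). There is a state space $\mathcal S$, a finite set $\mathcal A$ of $A\ge2$ actions, and a horizon $H$. An episode starts at a context $s_1=x\sim D$. Transitions and rewards may depend on $x$, and are deterministic given $x$. Every trajectory $\tau$ has total reward $r(\tau)\in[0,B]$.

A policy may be randomized, and may use the states and actions seen so far in the episode. It is *Markov* if it is a mixture of deterministic rules that use only the current state and step. Its expected return on $x$ is $V_\pi(x)$.

**Goal.** There are $K$ deterministic baselines $\pi_1,\dots,\pi_K$. The data consist of $n$ independent contexts, each with its $K$ baseline trajectories and their returns. With $V^*(x)=\max_iV_{\pi_i}(x)$, the regret is

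$$
\mathrm{Reg}(\pi)=\mathbb E_{x\sim D}[V^*(x)-V_\pi(x)].
$$

A context has at most $A^H$ trajectories and duplicates can be discarded, so we take $K\le A^H$.

**Learning setup.** The learner has the logs and a class $\Pi$ of maps $\mathcal S\to\mathcal A$. Neither it nor its output can query the baselines or simulate the environment. The output need not belong to $\Pi$.

Let $d\ge1$ be the *graph dimension* of $\Pi$, which is the VC dimension of the functions $(s,a)\mapsto\mathbf 1(\pi(s)=a)$. It is the usual VC dimension when $A=2$, and always $d\le\log_2|\Pi|$.

We assume all maps are measurable, which is automatic for countable $\mathcal S$. Logarithms are natural, and $C,c$ denote positive universal constants that may change between occurrences.

### 2.2 Related work

**Behavior cloning.** Foster et al. (2024) prove regret $O(B\log(|\Pi|/\delta)/n)$ for a deterministic expert in a finite class. For infinite classes, in the language of chain-of-thought learning, Joshi et al. (2025) give a bound with a factor $d\log H$, and Hanneke, Mehalel and Moran (2026) trade $\log H$ for the dual VC dimension. Li (2026) obtains the optimal rate in terms of the DS dimension, using known rollouts. Altabaa et al. (2026), building on Montasser (2026), obtain $O((d+\log(1/\delta))/n)$ by bagging. Theirs is the closest result, and corresponds to one retained trajectory and zero approximation error below. We borrow their idea of analyzing a vote through a few steps at which its voters often err.

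**Agnostic learning.** Mathiasen et al. (2026) determine the optimal excess risk for binary classification at every noise level. We use their symmetrization of empirical minimizers on random half-samples. Hanneke and Shaeiri (2026) use binomial bagging to obtain such rates in robust learning. Our conversion to high probability follows Aden-Ali et al. (2023), as adapted by Mathiasen et al. Prediction with several correct labels is studied by Pour et al. (2026) and Hanneke, Mansouri et al. (2026). Our setting has the further constraint that an answer is built one action at a time, without seeing later states. The new ingredients are the vote that handles this constraint, its analysis across scales, and the lower-bound environments.

**Value-based methods and offline RL.** Cheng et al. (2020) compete with the best baseline at each state, using interaction and value estimation. Ren and Xie (2026) study offline RL with trajectory-level supervision under coverage conditions. We use only a policy class, and keep the per-context comparator.

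## 3 Algorithm and Regret Bound

Fix $k\le K$. Let $\mathcal T_k(x)$ consist of the $k$ distinct logged trajectories of $x$ with the highest returns, or all of them if there are fewer. Ties are broken by a fixed rule. BC-Max retains $k=1$ trajectory, and $k=K$ retains everything. Put

$$
\kappa_k=H\log\min\{A,\ 1+k/H\}.
$$

Then $\max\{\log2,\log k\}\le\kappa_k\le k$. For two actions, $\kappa_k$ is within a factor two of $\min\{H,k\}$.

**Algorithm.** We first turn rewards into sets. For a context $x$, draw $u$ uniformly from $[0,B]$ and form the *accepted set*

$$
Y=\{\tau\in\mathcal T_k(x):r(\tau)>u\}.
$$

Let $\ell(\pi,Y)=0$ if $Y$ is empty. Otherwise let $\ell(\pi,Y)$ be the probability that the trajectory of $\pi$ lies outside $Y$. A policy generates $\tau$ exactly when it takes the actions of $\tau$ along $\tau$, so this loss can be computed from $Y$ alone.

For a multiset $S$ of accepted sets, fix a minimizer $\mathrm{ERM}(S)\in\Pi$ of $\sum_{Y\in S}\ell(\pi,Y)$. The *voters* of $S$ are its $2^{|S|}$ indexed subsamples, with uniform weights $\rho$. Each voter carries the ERM policy of its subsample.

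> **Algorithm 1: the policy Vote$(S,\beta,\theta)$.**
> Start the episode with the group $G$ of all voters and a reserve $b=\beta$. At each state $s$:
>
> 1. Every voter in $G$ proposes the action of its policy at $s$. An action has *quorum* if its proposers have weight at least $\theta$. A voter votes for its own proposal if that has quorum. Otherwise it votes for the most proposed action, with fixed tie-breaking. Let $G_a$ be the set voting for $a$.
> 2. Find $\lambda>0$ with $\sum_a\min\{\rho(G_a),\lambda\}=b$.
> 3. Play $a$ with probability $(\rho(G_a)-\lambda)_+/(\rho(G)-b)$. Set $G\leftarrow G_a$ and $b\leftarrow\lambda$.

Weights are never renormalized. The condition $0<b<\rho(G)$ is preserved, so $\lambda$ exists and is unique, and the probabilities sum to one.

Each part of the vote has a separate purpose. Voters who vote for another branch are dropped, since their later advice may concern a different trajectory. The quorum corrects rare proposals without dropping their authors, so that these do not accumulate over a long horizon. The reserve ensures that erring voters of very small total weight are never followed.

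> **Algorithm 2: BC-Vote.**
> *Parameters:* $k$, $\gamma\in\{1,\frac12,\frac14,\dots\}$ and $\alpha\in[e^{-\kappa_k},1]$.
>
> 1. Form independent accepted sets $Y_1,\dots,Y_n$ from the logs.
> 2. For a sample $S$, define the policy $\mathrm{Bag}(S)$ as follows. At the start of an episode draw a level $l\in\{0,\dots,\log_2(1/\gamma)\}$ with $\mathbb P(\text{level}\le l)=\gamma2^l$. Then run Vote$(S,\beta_l,\theta_l)$, where $\beta_l=4^{-l-1}$ and $\theta_l=\beta_l^2\alpha/(2k)$.
> 3. Return the uniform mixture $\hat\pi$ of $\mathrm{Bag}(Y_1,\dots,Y_{m-1})$ over integers $n/2<m\le n$.

**Performance guarantee for BC-Vote.** Let $\tau_\pi(x)$ be the trajectory of $\pi\in\Pi$ on $x$. We credit $\pi$ with its return when this trajectory is retained, and with nothing otherwise:

$$
\Delta_k=\frac1B\inf_{\pi\in\Pi}\mathbb E_x\Big[V^*(x)-r(\tau_\pi(x))\,\mathbf 1\big(\tau_\pi(x)\in\mathcal T_k(x)\big)\Big].
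$$

**Assumption 3.1.** $\Delta_k\le\Delta$ for a given $\Delta\in[0,1]$.

This is weaker than the assumption behind (1), because $\Delta_K\le\dots\le\Delta_1\le\epsilon$. Marinov et al. argue that an approximation error cannot give credit for the rewards of unlogged actions, and $\Delta_k$ gives none. Define

$$
\alpha_0=\min\{1,\Delta+d/n\},\qquad \Lambda_k=\min\{\kappa_k,\ \log(ek/\alpha_0)\}.
$$

**Theorem 3.2.** *For any parameters and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\frac{\mathrm{Reg}(\hat\pi)}B\le(1+C\gamma)\Delta_k+C\gamma\bar\alpha+C\,\frac{\Gamma+\log(2/\delta)}{\gamma n},\tag{2}
$$

*where $\bar\alpha=\alpha\mathbf 1(\alpha>e^{-\kappa_k})$ and $\Gamma=\min\{d\log(ek/\alpha),\log|\Pi|\}$. Under Assumption 3.1, the parameters can be chosen so that*

$$
\mathrm{Reg}(\hat\pi)\le B\big(\Delta+C\sqrt{\Delta z}+Cz\big),\qquad z=\frac{\min\{d\Lambda_k,\log|\Pi|\}+\log(2/\delta)}n.\tag{3}
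$$

*With the parameters for $\delta=1/2$, the bound (3) also holds for the expected regret.*

The proof of (1) charges at most one unit of reward per step, which corresponds to $B\le H$. There, (3) with $\Delta=\epsilon$ is at most $O(\epsilon H+H\log(2|\Pi|/\delta)/n)$. This finite-class consequence also follows from ERM and Bernstein's inequality. The substance of the theorem is the term $d\Lambda_k$. Uniform convergence over the logged state-action pairs would give $d\log(e+kHn/d)$ in its place.

The proof uses four lemmas. Say that $f:\Pi\to\{0,1\}$ is *determined by* $F\subseteq\mathcal S\times\mathcal A$ if it is a function of the bits $\mathbf 1(\pi(s)=a)$, $(s,a)\in F$. Write $\rho(f)$ for the weight of the voters whose policy has $f=1$. The first lemma attributes the loss of the vote to a number of such bits that does not grow with the length of the trajectories.

**Lemma 3.3.** *Let $0<\beta\le1/4$ and $\theta=\beta^2\alpha/(2k)$. For every sample $S$ and accepted set $Y$, there is a function $f\le\ell(\cdot,Y)$ on $\Pi$, determined by a set $F$, such that*

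$$
\ell(\mathrm{Vote}(S,\beta,\theta),Y)\le(1+4\beta)\rho(f)+\beta\bar\alpha,\qquad |F|\le\frac{6k^2}{\beta^3\alpha^2}\,\rho(f).
$$

*Proof.* For empty $Y$, take $f=0$ and $F=\emptyset$. Otherwise view $Y$ as a tree whose nodes are the histories $(s_1,a_1,\dots,s_h)$ occurring in its members. Let $\mathcal A(v)$ be the set of *accepted* actions at $v$, meaning those that continue $v$ within $Y$.

Consider the path $v_1,\dots,v_h=v$ from the root to a node. Its *outgoing edges* are the accepted edges that leave the path at some $v_t$ with $t<h$, together with all accepted edges at $v_h$. Every member of $Y$ uses exactly one outgoing edge. Their number, $1+\sum_t(|\mathcal A(v_t)|-1)$, is therefore at most $k$. By the AM-GM inequality and $|\mathcal A(v_t)|\le A$,

$$
\prod_{t\le h}|\mathcal A(v_t)|\le e^{\kappa_k}.\tag{4}
$$

Step 1 of the vote defines a group $G(v)$, possibly empty, at every node, independently of the reserve. Each voter moves down the tree along its votes. It either completes a member of $Y$, or *exits* by voting for an action that is not accepted. Let $w(v)$ be the weight that exits at $v$, and let $p=\sum_vw(v)\le1$. We establish three facts.

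*(a) The loss of the vote is at most $p/(1-\beta)$.* The probabilities in Step 3 telescope. If the vote can reach $v$, and has reserve $b$ there, then it does so with probability $(\rho(G(v))-b)/(1-\beta)$. So it reaches $v$ and plays $a$ with probability at most $\rho(G(v)_a)/(1-\beta)$. Sum over $v$ and $a\notin\mathcal A(v)$.

*(b) The loss is zero if $p<\beta e^{-\kappa_k}/2$.* Suppose that with positive probability the vote follows $v_1,\dots,v_h$ and then plays an action that is not accepted. Let $\beta=b_1,\dots,b_{h+1}$ be its reserves. Step 2 gives

$$
b_t\le|\mathcal A(v_t)|\,b_{t+1}+w(v_t),
$$

and Step 3 gives $b_{h+1}<w(v_h)$. Iterating and using (4), we get $\beta\le e^{\kappa_k}\big(b_{h+1}+\sum_tw(v_t)\big)\le2e^{\kappa_k}p$.

*(c) There is $f\le\ell(\cdot,Y)$, determined by at most $k/\theta$ pairs, with $p\le\rho(f)+k\theta$.* First, every nonempty set $G(v)_a$ has weight at least $\theta$. Indeed, if some action has quorum at $v$, then so does the most proposed action, and all votes go to actions with quorum. If none does, the whole group stays together, and the claim follows by induction from the root. Hence at most $1/\theta$ nodes have $w(v)>0$.

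For each such node, let $F_v$ contain the state-action pairs of the outgoing edges of its path. Set $f_v(\pi)=1$ exactly when $\pi(s)\ne a$ for all $(s,a)\in F_v$. Such a policy generates no member of $Y$, so $f_v\le\ell(\cdot,Y)$. Take $f=\max_vf_v$ and $F=\bigcup_vF_v$, with $f=0$ if there is no such node.

Call a voter *overruled* on an accepted edge $(v,a)$ if it belongs to $G(v)$, proposes $a$, and votes for another action. Then $a$ lacks quorum and is not the most proposed action. So the voters overruled on this edge weigh less than $\theta$, and no voter passes through it. No member of $Y$ can therefore contain two such edges, and there are at most $k$ of them. The total overruled weight is at most $k\theta$.

A voter that exits at $v$ votes for none of the outgoing edges of its path. If it is never overruled, it proposes none of them either, so its policy has $f_v=1$. This proves (c).

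To finish, suppose first that $p<\beta\alpha/2$. By (a) and (b) the loss is at most $\beta\bar\alpha$, and we take $f=0$ and $F=\emptyset$. Otherwise $k\theta\le\beta p$, so (c) gives $\rho(f)\ge(1-\beta)p\ge3\beta\alpha/8$. By (a), the loss is at most $\rho(f)/(1-\beta)^2\le(1+4\beta)\rho(f)$. Also $|F|\le2k^2/(\beta^2\alpha)\le6k^2\rho(f)/(\beta^3\alpha^2)$. ∎

For the next two lemmas, fix accepted sets $Y_1,\dots,Y_m$. Let $Y_{-j}$ be the sample without $Y_j$, and let $\rho_j$ be its voter weights. Let $I$ be a uniformly random subset of $[m]$, and let $\pi_I$ be the ERM policy on $(Y_j)_{j\in I}$. Comparing $\pi_I$ with a minimizer on the whole sample gives

$$
2\,\mathbb E\sum_{j\in I}\ell(\pi_I,Y_j)\le\mathrm{OPT}:=\min_{\pi\in\Pi}\sum_{j=1}^m\ell(\pi,Y_j).\tag{5}
$$

**Lemma 3.4.** *Let $g_j:\Pi\to\{0,1\}$ be determined by $F_j$, and let $N=\sum_j|F_j|$. These objects may depend on $Y_1,\dots,Y_m$, but not on $I$. For $0<\eta\le1/2$,*

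$$
(1-\eta)\sum_j\rho_j(g_j)\le2\,\mathbb E\sum_{j\in I}g_j(\pi_I)+\frac C\eta\min\left\{d\log\Big(e+\frac{\eta^2N}d\Big),\ \log|\Pi|\right\}.
$$

*Proof.* Put $\nu=\eta/2$. Let $\sigma_j=1$ for $j\notin I$ and $\sigma_j=-1$ otherwise; these are independent uniform signs. Given $j\notin I$, the policy $\pi_I$ is that of a random voter of $Y_{-j}$. Thus $U:=\sum_j\rho_j(g_j)=2\mathbb E\sum_{j\notin I}g_j(\pi_I)$. With $U'=2\mathbb E\sum_{j\in I}g_j(\pi_I)$ and $W=\{(g_j(\pi))_j:\pi\in\Pi\}$, we have

$$
(1-\nu)U-(1+\nu)U'\le2\Phi(W),\qquad \Phi(W):=\mathbb E\max_{w\in W}\sum_j(\sigma_j-\nu)w_j.
$$

Since $(1-\nu)/(1+\nu)\ge1-\eta$, it remains to bound $\Phi(W)$. This is an offset Rademacher average (Liang et al., 2015), and standard chaining suffices.

Because $\mathbb Ee^{2\nu(\sigma_j-\nu)}\le1$, every nonempty $W'\subseteq\{0,1\}^m$ satisfies $\Phi(W')\le\log|W'|/(2\nu)$. This gives the bound with $\log|\Pi|$.

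For the other bound we use Haussler's (1995) packing theorem: for integers $1\le r\le N$, a subset of $\{0,1\}^N$ with VC dimension at most $d$ and pairwise Hamming distances at least $r$ has at most $e(d+1)(2eN/r)^d$ elements. Apply it to the bits indexed by the disjoint union of the $F_j$. Two policies that differ in $g_j$ differ in a bit of $F_j$. Hence a maximal $2^t$-separated subset $W_t$ of $W$ satisfies $\log|W_t|\le Cd\log(e+N/2^t)$.

Choose the integer $T$ with $d/\nu^2\le2^T<2d/\nu^2$. Note that $W_0=W$, and link each element of $W_{t-1}$ to an element of $W_t$ within distance $2^t$. The maximal inequality for Rademacher sums, applied to the links, gives

$$
\Phi(W)\le\frac{\log|W_T|}{2\nu}+\nu2^{T+1}+\sum_{t=1}^T\sqrt{2^{t+1}\log|W_{t-1}|}.
$$

Here $\log|W_{T-i}|\le Cd\,(i+\log(e+\nu^2N/d))$. Since $\sum_i2^{-i/2}\sqrt{1+i}$ converges, the right side is at most $(Cd/\nu)\log(e+\nu^2N/d)$. ∎

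A single value of $\beta$ would now give a bound with an extra factor $\log(1/\gamma)$. The random level removes it. Errors that are visible only at a fine level are costly to estimate, but they are also incurred with smaller probability.

**Lemma 3.5.** $\displaystyle\sum_{j=1}^m\ell(\mathrm{Bag}(Y_{-j}),Y_j)\le(1+C\gamma)\,\mathrm{OPT}+\gamma\bar\alpha m+C\Gamma/\gamma.$

*Proof.* Apply Lemma 3.3 to $Y_{-j}$ and $Y_j$ at level $l$, obtaining $f_{jl}$ and $F_{jl}$. With an empty maximum equal to zero, define

$$
g_{jl}=\max_{t\le l}f_{jt}-\max_{t<l}f_{jt},\qquad Q_l=\sum_j\rho_j(g_{jl}),\qquad Q=\sum_lQ_l.
$$

Then $\sum_lg_{jl}\le\ell(\cdot,Y_j)$ and $\sum_j\rho_j(f_{jl})\le\sum_{t\le l}Q_t\le Q$. The function $g_{jl}$ is determined by $\bigcup_{t\le l}F_{jt}$. Summed over $j$, these sets have size

$$
N_l\le C\,64^l(k/\alpha)^2Q.\tag{6}
$$

Put $\eta_l=\gamma2^{l-1}\le1/2$ and $X=\sum_l(1-\eta_l)Q_l$, so that $Q\le2X$. We have $\mathbb P(\text{level}\ge l)=1-\eta_l$ for $l\ge1$, and this probability is $1-\eta_0+\gamma/2$ for $l=0$. Also $\mathbb E\,4^{-\text{level}}\le2\gamma$. Averaging Lemma 3.3 over the level therefore gives

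$$
\sum_j\ell(\mathrm{Bag}(Y_{-j}),Y_j)\le X+3\gamma Q+\gamma\bar\alpha m\le(1+6\gamma)X+\gamma\bar\alpha m.\tag{7}
$$

Apply Lemma 3.4 to $(g_{jl})_j$ with $\eta=\eta_l$, and sum over $l$. By (5), the first terms on the right sum to at most $\mathrm{OPT}$. The finite-class bound gives $X\le\mathrm{OPT}+C\log|\Pi|/\gamma$. The other bound, with (6) and $\log(1+y)\le\sqrt y$, gives

$$
\begin{aligned}
X&\le\mathrm{OPT}+\sum_l\frac{Cd}{\gamma2^l}\left(l+\log\frac{ek}\alpha+\log\Big(1+\frac{\gamma^2Q}d\Big)\right)\\
&\le\mathrm{OPT}+\frac{Cd}\gamma\log\frac{ek}\alpha+C\sqrt{dX}.
\end{aligned}
$$

The last term is at most $\gamma X/2+Cd/\gamma$. In either case $X\le(1+\gamma)\mathrm{OPT}+C\Gamma/\gamma$, and (7) completes the proof. ∎

Write $L(\pi)=\mathbb E\,\ell(\pi,Y)$, and $Y_{<m}=(Y_1,\dots,Y_{m-1})$.

**Lemma 3.6.** *Let $Y_1,\dots,Y_n$ be i.i.d., and let $\mathsf A$ be a rule that ignores the order of its sample. Fix $\pi$, $c_0\ge1$ and $R\ge0$. Suppose that for every sample of size $m\le n$,*

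$$
\sum_j\ell(\mathsf A(Y_{-j}),Y_j)\le c_0\sum_j\ell(\pi,Y_j)+R.
$$

*Then for $0<\gamma\le1$, with probability at least $1-\delta$, the average of $L(\mathsf A(Y_{<m}))$ over $n/2<m\le n$ is at most*

$$
(1+C\gamma)c_0L(\pi)+\frac{CR}n+\frac{Cc_0\log(2/\delta)}{\gamma n}.
$$

*Proof.* Write $U\preceq U'$ for $U\le(1+\gamma)U'+2\log(4/\delta)/\gamma$. For adapted variables $Z_m\in[0,1]$ with conditional means $\mu_m$, each of

$$
\textstyle\sum Z_m\preceq\sum\mu_m,\qquad \sum\mu_m\preceq\sum Z_m
$$

holds with probability at least $1-\delta/4$. To see this, bound the conditional mean of $e^{\pm\gamma Z_m}$ by $\exp((e^{\pm\gamma}-1)\mu_m)$. Then apply Markov's inequality, using $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$.

Take $Z_m=\ell(\mathsf A(Y_{<m}),Y_m)$ and $Z'_m=\ell(\pi,Y_m)$. Let $\mathcal G_m$ be generated by the multiset $\{Y_1,\dots,Y_m\}$ and the sequence $Y_{m+1},\dots,Y_n$. These $\sigma$-fields increase as $m$ decreases, and $Z_m,Z'_m$ are $\mathcal G_{m-1}$-measurable. By exchangeability and the hypothesis,

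$$
\mathbb E[Z_m\mid\mathcal G_m]\le c_0\,\mathbb E[Z'_m\mid\mathcal G_m]+R/m.
$$

Apply the concentration bounds twice in forward time and twice in reverse time. With probability at least $1-\delta$, summing over $n/2<m\le n$,

$$
\sum L(\mathsf A(Y_{<m}))\preceq\sum Z_m\preceq\sum\mathbb E[Z_m\mid\mathcal G_m],\qquad \sum\mathbb E[Z'_m\mid\mathcal G_m]\preceq\sum Z'_m\preceq\lceil n/2\rceil L(\pi).
$$

Combine these inequalities, use $\sum1/m\le1$, and divide by $\lceil n/2\rceil$. ∎

*Proof of Theorem 3.2.* Every trajectory $\tau$ of a context $x$ satisfies

$$
B\,\mathbb P_u(Y\ne\emptyset,\ \tau\notin Y)=V^*(x)-r(\tau)\mathbf 1(\tau\in\mathcal T_k(x)).
$$

Since returns are nonnegative, $\mathrm{Reg}(\pi)\le B\,L(\pi)$ for every policy. The same identity gives $\inf_{\pi\in\Pi}L(\pi)=\Delta_k$.

Fix $\pi\in\Pi$ with $L(\pi)\le\Delta_k+1/n$. By Lemma 3.5, we may apply Lemma 3.6 to $\mathrm{Bag}$ with $c_0=1+C\gamma$ and $R=\gamma\bar\alpha n+C\Gamma/\gamma$. As $L$ is linear in mixtures, this proves (2).

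For (3), take $\alpha=\max\{e^{-\kappa_k},\alpha_0\}$. Then $\log(ek/\alpha)\le4\Lambda_k$ and $\bar\alpha\le\Delta+d/n\le\Delta+Cz$. Let $\gamma$ be the largest power of $1/2$ not exceeding $\min\{1,\sqrt{z/\Delta}\}$, with $\gamma=1$ if $\Delta=0$. Substitution gives (3). Finally, (2) holds for all $\delta$ with fixed parameters, so integrating its tail gives the bound in expectation. ∎

**Markov policies.** Algorithm 1 keeps a memory within each episode. Some systems can only deploy a fixed map from states to actions, and there is a horizon-free bound for them too.

**Theorem 3.7.** *There is a learner that returns a deterministic map $\hat\pi:\mathcal S\to\mathcal A$ such that, with probability at least $1-\delta$,*

$$
\mathrm{Reg}(\hat\pi)\le CB\left(\Delta_k+\frac{d\log(e+kn/d)+\log(2/\delta)}n\right).
$$

*Proof.* We may assume $n\ge2$. Let $\mathrm{Maj}(S)$ play, at each state, the action most proposed by all voters of $S$.

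Suppose first that all accepted sets have size at most one. Let $E$ be the set of $j$ with $\ell(\mathrm{Maj}(Y_{-j}),Y_j)=1$. For $j\in E$, the trajectory in $Y_j$ contains a pair $(s,a)$ for which $g_j(\pi)=\mathbf 1(\pi(s)\ne a)$ has $\rho_j(g_j)\ge1/2$. Set $g_j=0$ for $j\notin E$. Lemma 3.4 with $\eta=1/2$, together with (5), gives $|E|/4\le\mathrm{OPT}+Cd\log(e+|E|/d)$. Hence

$$
|E|\le C(\mathrm{OPT}+d).\tag{8}
$$

For general $Y$ and $\pi\in\Pi$, walk down the tree of $Y$, taking the action of $\pi$ when it is accepted and the first accepted action otherwise. Let $Y^\pi$ be the singleton containing the resulting trajectory, with $\emptyset^\pi=\emptyset$. Then

$$
\ell(\cdot,Y)\le\ell(\cdot,Y^\pi),\qquad \ell(\pi,Y^\pi)=\ell(\pi,Y).
$$

The set $Y^\pi$ depends on $\pi$ only through the bits of the accepted edges at branching nodes, and there are at most $2(k-1)$ such edges.

Let $n_1=\lceil n/2\rceil$, and form the candidates $\mathrm{Maj}(Y_1^\pi,\dots,Y_{m-1}^\pi)$ for all $\pi\in\Pi$ and $m\le n_1$. By Sauer's lemma and $n\le(1+n/d)^d$, there are at most $\exp(Cd\log(e+kn/d))$ candidates.

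Fix $\pi$ with $L(\pi)\le\Delta_k+1/n$. The sets $Y_j^\pi$ are i.i.d. So (8) and Lemma 3.6 show that, with probability at least $1-\delta/2$, some candidate has $L\le C(\Delta_k+(d+\log(2/\delta))/n)$. Return the candidate with the least loss on the remaining $n-n_1$ sets. Multiplicative Chernoff bounds and a union bound over the candidates finish the proof. ∎

**Implementation details.** These results are statistical. The algorithms use exponentially many ERM calls, and we make no claim of efficiency. Knowledge of $\Delta$ is used only to tune (3). The choice $\gamma=1$ and $\alpha=\max\{e^{-\kappa_k},\min(1,d/n)\}$ does not use it, and gives regret

$$
O\!\left(B\Delta_k+B\,\frac{d\min\{\kappa_k,\log(e+kn/d)\}+\log(2/\delta)}n\right).
$$

## 4 Lower bounds

We now show that each part of $\Lambda_K$ is needed. By scaling, take $B=1$. Let $\Delta\le1/6$ and $\mathcal A=\{0,\dots,A-1\}$.

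Marinov et al. state a lower bound of order $H^2\log|\Pi|/n$, which is incompatible with both Foster et al. (2024) and Theorem 3.2. It is derived from a tabular construction with time-dependent experts, for which $\log|\Pi|$ has order $|\mathcal S|H$ rather than $|\mathcal S|$. We do not use it.

**A common reduction.** Our environments force every policy to behave like one of $N$ arms. The statistical obstruction is then the one known for proper classifiers (Auer and Ortner, 2007; Hanneke, Larsen and Zhivotovskiy, 2024), although here it applies to improper learners too.

For $N\ge2$ put

$$
y=\frac{d\log N}n,\qquad \xi=\frac1{16}\min\{1,\sqrt{\Delta y}+y\},\qquad \mu=\Delta+\xi<\frac13.
$$

An *$N$-arm gadget* has three components. The first is a class $\{\phi_1,\dots,\phi_N\}$ of graph dimension one, on a finite state set with a fixed initial state. The second is a distribution $P_0$ on proper subsets $R$ of $[N]$. The third is, for each nonempty $R$ in its support, a deterministic MDP $M_R$ on these states with horizon $H$ and returns in $\{0,1\}$. We require:

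1. $P_0(t\in R)=\mu$ and $P_0(R)\le P_0(R\setminus\{t\})$ for all $t$ and $R$.
2. In $M_R$, the policies $\phi_t$ with $t\notin R$ have return one and generate at most $K$ distinct trajectories.
3. For every deterministic policy there is a $t$ such that it has return zero in every $M_R$ with $t\in R$.

A *Markov gadget* requires the last property only of Markov policies.

**Lemma 4.1.** *Given an $N$-arm gadget, there is a class of graph dimension $d$ for which every learner has expected regret at least $\Delta+\xi/20$ on some instance with $K$ baselines and $\Delta_K\le\Delta$. A Markov gadget gives the same conclusion for learners that return Markov policies.*

*Proof.* Take $d$ blocks of $M$ contexts, all equally likely, where $M$ will be large. Give each context its own copy of the gadget's states, with the context as initial state. For $\mathbf t\in[N]^d$, let $\pi_{\mathbf t}$ act as $\phi_{t_b}$ on every copy in block $b$. This class has graph dimension $d$.

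An instance assigns a set $R(x)$ to each context. If $R(x)$ is nonempty, the context runs $M_{R(x)}$, and the baselines act on its copy as fixed representatives of the trajectories in property 2. If $R(x)$ is empty, all rewards are zero, and the dynamics and baselines are fixed arbitrarily. The log of $x$ is thus a function of $(x,R(x))$, and the regret at every context lies in $[0,1]$.

Define $P_t$ by drawing $R\sim P_0$ and deleting $t$ with probability $\xi/\mu$. Under $P_t$, the index $t$ lies in $R$ with probability $\Delta$, and every other index does so with probability $\mu$. By property 1,

$$
\mathrm{KL}(P_t\|P_0)\le\chi^2(P_t\|P_0)=\frac{\xi^2}{\mu^2}\left(\mu+\sum_{R\not\ni t}\frac{P_0(R\cup\{t\})^2}{P_0(R)}\right)\le\frac{2\xi^2}\mu\le\frac y4.\tag{9}
$$

The sum is over the support of $P_0$. The last step holds because $\xi\le\frac18\max\{\sqrt{\Delta y},y\}$.

Draw $\mathbf t$ uniformly, and then draw $R(x)\sim P_{t_b}$ independently for each $x$ in block $b$. Take an independent test context $x$, lying in block $b$. After the randomness of the learner and its output is fixed, property 3 associates an arm $\hat t$ with the output on the copy of $x$. The regret at $x$ is at least $\mathbf 1(\hat t\in R(x))$. If $x$ is absent from the logs, then $R(x)$ is independent of them given $\mathbf t$. The expected regret is therefore at least

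$$
\Delta+\xi\,\mathbb P(\hat t\ne t_b)-n/M.
$$

Condition on $x$ and the other coordinates of $\mathbf t$. Compare the law of the logs when $t_b=t$ with their law when block $b$ uses $P_0$. The block contributes at most $n/d$ distinct contexts in expectation, so by (9) the divergence is at most $\frac14\log N$.

Let $p$ be the conditional probability that $\hat t=t_b$. Under the reference law it would be $1/N$. Data processing gives $p\log N-h_2(p)\le\frac14\log N$, where $h_2$ is the binary entropy in nats. Since $h_2(0.9)<\frac12\log2$, this forces $p<0.9$. The expected regret is thus at least $\Delta+\xi/10-n/M$.

Finally, reset as few sets $R(x)$ to $\emptyset$ as are needed so that, in each block, at most a $\Delta$ fraction contain $t_b$. The policy $\pi_{\mathbf t}$ now witnesses $\Delta_K\le\Delta$. The expected fraction reset is $O(M^{-1/2})$. Only $n$ training contexts and one test context matter, so the expected regret changes by $O(nM^{-1/2})$, uniformly over learners. Choose $M$ large, and then an instance whose expected regret is at least the average. ∎

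Two of our gadgets use *word policies*. Identify $[N]$ with $N$ distinct words in $\mathcal A^H$. The states are the words of length less than $H$, starting from the empty word, together with an absorbing state $\bot$ that pays nothing. Let $\phi_t(v)$ be the next letter of $t$ if $v$ is a prefix of $t$, and $0$ otherwise.

Any two sets of the forms $\{t:\phi_t(v)=a\}$ with $a\ne0$, or $\{t:\phi_t(v)\ne0\}$, are nested or disjoint. So no two state-action pairs are shattered, and the graph dimension is one.

**Necessity of the factor $\log K$.** Suppose $K\ge2$, and take $N=K$ words. In $M_R$, action $a$ leads from $v$ to $va$. The final step pays one if the completed word is among the $N$ words and is not in $R$. Property 2 is immediate. A deterministic policy plays the same word in every $M_R$, which gives property 3.

A uniformly random proper subset of $[N]$ contains a given index with probability at least $1/3$. A suitable mixture of this distribution with the point mass at $\emptyset$ therefore has property 1.

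**Necessity of the factor $\kappa_K$.** When the dynamics are unknown, $K$ trajectories can represent exponentially many arms. Put

$$
H'=\min\{H,K\},\qquad A'=\min\{A,\ 1+\lfloor K/H'\rfloor\},\qquad N_*=(A')^{H'}.
$$

Then $H'(A'-1)\le K$ and $\log N_*\ge\kappa_K/2$. Indeed, if $K\le H$ then $N_*=2^K$, and otherwise $(A')^2\ge\min\{A,1+K/H\}$.

Take $N\le N_*$ words from $\{0,\dots,A'-1\}^{H'}$, padded with zeros to length $H$. In $M_{\{t\}}$, the state records the actions for as long as they follow $t$. The first deviation leads to $\bot$. It pays one if the resulting word is a prefix of one of the $N$ words, and nothing else pays.

Every $\phi_{t'}$ with $t'\ne t$ is paid. Its trajectory is determined by the position and letter of its deviation, so there are at most $H'(A'-1)\le K$ such trajectories. For property 3, consider the word that a deterministic policy would play if it were never sent to $\bot$. Let $t$ be one of the $N$ words sharing the longest prefix with it. The policy is not paid in $M_{\{t\}}$.

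Set $P_0(\{t\})=\mu$ and $P_0(\emptyset)=1-N\mu$. Property 1 holds if $(N+1)\mu\le1$. This is true whenever

$$
2\le N\le N_0:=\max\{2,\lfloor\alpha_0^{-1/2}\rfloor\}.\tag{10}
$$

For $N=2$ it follows from $\mu<1/3$. For $N\ge3$ we have $\alpha_0=\Delta+d/n$ and $\mu\le\frac32\alpha_0\log N$, so $(N+1)\mu\le\alpha_0N^2\le1$. We obtain a gadget with $N=\min\{N_*,N_0\}$ arms.

**Necessity of memory.** Suppose $K\ge2$ and $H\ge3$. Take $N=N_0$ and the same form of $P_0$. The states are an initial state, $\bot$, and $v_0,\dots,v_N$. Let $\phi_t(v_i)=\mathbf 1(i<t)$, with action $0$ elsewhere. These thresholds have graph dimension one.

After its initial state, $M_{\{t\}}$ visits $v_{t-1}$ and $v_t$, the one with even index first, and then moves to $\bot$. The pair $(v_{t-1},0)$ pays one if $t>1$, and the pair $(v_t,1)$ pays one if $t<N$. A payment leads immediately to $\bot$. The policies with $t'<t$ share one paid trajectory, and those with $t'>t$ share another. This gives property 2.

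Each $v_i$ can occur at only one step, so a deterministic Markov policy assigns it a single action $a_i$. Let $t$ be the first $i\in\{1,\dots,N-1\}$ with $a_i\ne1$, or $t=N$ if there is none. The policy is not paid in $M_{\{t\}}$. This is a Markov gadget.

The three constructions give the following result.

**Theorem 4.2.** *Let $A\ge2$, $H,d,n\ge1$, $1\le K\le A^H$ and $0\le\Delta\le1/6$.*

*(a) There is a class of graph dimension $d$ such that every learner, on some instance with $K$ baselines and $\Delta_K\le\Delta$, satisfies*

$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\ge B\Big(\Delta+c\min\big\{1,\ \sqrt{\Delta z}+z\big\}\Big),\qquad z=\frac{d\Lambda_K}n.
$$

*(b) If $K\ge2$ and $H\ge3$, the same statement holds for learners that return Markov policies, with $z=d\log(eK/\alpha_0)/n$.*

*Proof.* By (10), $\log N_0\ge c\log(e/\alpha_0)$. Consequently,

$$
\Lambda_K\le\log K+C\log\min\{N_*,N_0\},\qquad \log(eK/\alpha_0)\le\log K+C\log N_0.
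$$

For (a), apply Lemma 4.1 to whichever of the first two gadgets has more arms, using the second if $K=1$. For (b), use whichever of the first and third has more arms. ∎

Theorem 3.2 with $k=K$, together with the trivial bound $\mathrm{Reg}\le B$, matches part (a). Over classes of graph dimension $d$ and instances with $\Delta_K\le\Delta\le1/6$, the minimax expected regret is therefore

$$
B\Delta+\Theta\!\left(B\min\left\{1,\ \sqrt{\frac{\Delta\,d\Lambda_K}n}+\frac{d\Lambda_K}n\right\}\right).
$$

For Markov outputs with $K\ge2$ and $H\ge3$, Theorem 3.7 and part (b) give

$$
\Theta\!\left(B\min\left\{1,\ \Delta+\frac dn\log\Big(e+\frac{Kn}d\Big)\right\}\right).
$$

To compare the two logarithms when $n\ge d$, use $\frac dn\log(1+n\Delta/d)\le\Delta$. When $n<d$, both bounds have order $B$. In the Markov case we determine the total regret up to a constant factor, but not its excess over $B\Delta$.

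## 5 Case study: what the bounds imply for inlining

We report no experiments, but the bounds can be read in the application of Marinov et al. There a context is a module, the two actions are to inline a call or not, the horizon can be very long, and there are few baselines.

**Near ties.** Consider modules with one call site. Let both $\Pi$ and the baselines consist of "always inline" and "never inline". On two thirds of the modules their returns are $1$ and $1-\zeta$, for a small $\zeta>0$. On the rest they are $0$ and $1$.

Here $\epsilon=\Delta_1=1/3$. BC-Max converges to "always inline", which has regret $1/3$, and a sharper analysis of cloning cannot change this. In contrast, $\Delta_2=2\zeta/3$, and BC-Vote has expected regret $O(\zeta+1/n)$.

**How many trajectories to retain.** Increasing $k$ can only decrease $\Delta_k$. By Theorem 3.2, it multiplies the dimension term by at most a constant times $\min\{k,\log(e+kn/d)\}$, however many call sites a module has. Theorem 4.2 shows that for long horizons this cost cannot be avoided in the worst case.
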